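# When Is the Likelihood Unimodal under Selection Bias?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual bounds can be approximated from selection-biased data by repeated runs of a causal EM scheme. The method rests on a theorem of Zaffalon et al., according to which every local maximum of the likelihood is global. We show that this statement is false, even for data that the model fits exactly, and we replace it with necessary and sufficient graphical conditions. With arbitrary structural equations, it holds only on the graphs that force the log-likelihood to be concave. For Markovian models with conservative equations, it holds on a much larger class, which we determine completely. On that class we prove more than unimodality: every stationary point is a global maximum, EM converges to one from every positive initialisation, and random restarts recover the exact bounds. Non-deterministic selection is covered too.

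## 1. Introduction

Table 1 describes 216 units by three independent Boolean variables, each true with probability 1/6. The counts match these probabilities exactly. Units whose three values agree are discarded, and only their number is recorded. The remaining data still identify the model. Yet their likelihood has a second strict local maximum, at which each variable is true with probability about 0.706. An EM run started nearby never leaves it.

| $(X_1,X_2,X_3)$ | 100 | 010 | 001 | 110 | 101 | 011 | discarded (000 or 111) |
|---|---|---|---|---|---|---|---|
| # | 25 | 25 | 25 | 5 | 5 | 5 | 126 |

*Table 1: A biased dataset whose likelihood is not unimodal.*

Causal work on selection bias has mostly concerned identifiability (Bareinboim and Pearl, 2012; Bareinboim and Tian, 2015; Evans and Didelez, 2015). For unidentifiable queries, Zaffalon et al. (2022) proposed sampling the models compatible with the data by the EM scheme of Zaffalon et al. (2021), called EMCC. Their Theorem 2 states that the likelihood of biased data has no non-global local maxima. The journal version makes the same claim when a compatible model exists (Zaffalon et al., 2023, Thm. 2). The argument invokes a result of Zaffalon et al. (2021) that characterises only the *global* maxima. Zaffalon and Antonucci (2024) later remarked that latent root variables can in principle create local maxima, but they did not consider selection or give conditions.

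Our aim is to find exactly where the theorem is true, and to prove the convergence properties it was meant to deliver. The main result is a criterion on the graph and the inputs of the selector that can be checked in polynomial time.

The closest technique comes from discriminative learning. Wettig et al. (2003) and Roos et al. (2005) use concavity in the logarithms of the parameters to give a sufficient condition for a conditional likelihood to have no local maxima. We borrow that idea, and our dominant parents are those of their condition. Our likelihood and our criteria are different, and the criteria are also necessary.

Sect. 2 fixes the notation. Sect. 3 treats arbitrary structural equations and Sect. 4 conservative ones. Sect. 5 draws the consequences for counterfactual bounds, and Sect. 6 concludes. The appendix contains the proofs.

## 2. Structural Causal Models and Biased Data

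All variables are categorical. A *partially specified structural causal model* (PSCM) has endogenous variables $\mathbf X$, independent exogenous variables $\mathbf U$, and an acyclic graph $\mathcal G$ whose roots are the exogenous variables. Each $X\in\mathbf X$ has at least one exogenous parent and is determined from its parents by a surjective *structural equation* (SE). A choice $\pi=\{P(U)\}_{U\in\mathbf U}$ of probability mass functions (PMFs) makes the model *fully specified* (an FSCM). These choices form a product of simplices $\Delta$.

We write $\mathrm{Pa}_X$ for the *endogenous* parents of $X$ and set $\mathrm{Fa}_X:=\mathrm{Pa}_X\cup\{X\}$. The set $\mathrm{An}_X$ consists of $X$ and its endogenous ancestors. Lower-case letters denote states.

A *selector on* $\mathbf A\subseteq\mathbf X$ is a Boolean function $S=g(\mathbf A)$. A dataset consists of counts $n(\mathbf x)$, which vanish on unselected states, and the number $d_0$ of records with $S=0$. Its size is $d:=d_0+\sum_{\mathbf x}n(\mathbf x)>0$, and its log-likelihood is

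$$LL:=d_0\log P(S=0)+\sum_{\mathbf x}n(\mathbf x)\log P(\mathbf x),\tag{1}$$

with $0\log 0:=0$. We assume that $LL$ is finite for positive $\pi$.

The *observable law* $Q$ of an FSCM is the PMF made of $P(S=0)$ and the probabilities of the selected states. The FSCM is *compatible* with the data if these equal $d_0/d$ and $n(\mathbf x)/d$. A dataset is *compatible* if such an FSCM exists. In that case, by Gibbs' inequality, the compatible FSCMs are exactly the global maxima of $LL$. A dataset is *covering* if every selected state occurs in it.

A *spurious maximum* is a local maximum of $LL$ on $\Delta$, strict or not, that is not global. A point $\pi$ with finite $LL$ is *stationary* if $\langle\nabla LL(\pi),\pi'-\pi\rangle\le0$ for all $\pi'\in\Delta$. Local maxima are stationary.

A PSCM is *Markovian* if each $X$ has a single exogenous parent, which it does not share. It is *conservative* if, in addition, the states of that parent index all the maps from the states of $\mathrm{Pa}_X$ to those of $X$. Then $P(\mathbf x)=\prod_X\theta(x|\mathrm{pa}_X)$. We call each PMF $\theta(\cdot|\mathrm{pa}_X)$ a *column*, and we write $\Theta$ for the set of all choices of columns.

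The map $\pi\mapsto\theta$ is linear. It is onto $\Theta$, since the responses to different parent states can be chosen independently. Hence $\pi$ is stationary if and only if $\theta$ is, and every preimage of a spurious maximum on $\Theta$ is a spurious maximum on $\Delta$.

## 3. Unimodality with Arbitrary Equations

### 3.1 EMCC

EMCC updates all the exogenous PMFs simultaneously by

$$P_{t+1}(u)=\frac1d\Big[d_0P_t(u|S=0)+\sum_{\mathbf x}n(\mathbf x)P_t(u|\mathbf x)\Big].\tag{2}$$

The next lemma links the shape of $LL$ to the behaviour of this iteration. We claim no novelty for it. It combines the EM inequality of Dempster et al. (1977) with the Łojasiewicz argument of Absil et al. (2005); see also Chrétien and Hero (2008) on boundary limits.

**Lemma 1.** *For every PSCM, selector and dataset:*

*(a) $LL\ge LL(\pi^t)$ on the segment joining consecutive iterates $\pi^t$ and $\pi^{t+1}$;*

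*(b) from a positive initialisation, the iterates converge to a stationary point;*

*(c) given a neighbourhood of a local maximum, all runs started close enough to the maximum stay in that neighbourhood.*

Every spurious maximum, even a flat one on the boundary of $\Delta$, therefore traps an open set of positive initialisations.

### 3.2 The Limits of Unimodality

**Proposition 1.** *For three independent Boolean variables with $p_i:=P(X_i=1)$, the data in Table 1 are compatible, and $LL$ has its only global maximum at $p_1=p_2=p_3=1/6$. It has a strict spurious maximum at $p_1=p_2=p_3=z/(1+z)$, where $z=(41+\sqrt{141})/22$.*

Zaffalon et al. define compatibility through a factorised estimate of $P(\mathbf x)$ in place of $n(\mathbf x)/d$. A remark in the appendix gives a counterexample that is compatible in both senses.

If nothing is assumed about the SEs, the original statement survives only in the concave case. In the next theorem variables may be constant, and the SEs need not be jointly surjective.

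**Theorem 1.** *Given $\mathcal G$ and $\mathbf A$, the following are equivalent.*

*(a) No endogenous variable has two exogenous parents, and at most one exogenous variable has a descendant in $\mathbf A$.*

*(b) $LL$ is concave for all PSCMs on $\mathcal G$, selectors on $\mathbf A$ and datasets.*

*(c) $LL$ has no spurious maximum for any PSCM on $\mathcal G$, selector on $\mathbf A$ and compatible dataset.*

## 4. Unimodality with Conservative Equations

Conservative SEs are the usual choice when only the graph is known. For them, unimodality extends far beyond concavity.

A parent $W$ of $X$ is *dominant* if $\mathrm{Pa}_X\subseteq\mathrm{Fa}_W$. An endogenous variable with no dominant parent is a *junction*. In particular, every variable without endogenous parents is a junction. Set

$$\mathbf K_Y:=\bigcup\{\mathrm{Pa}_X:\ X\in\mathrm{An}_Y\text{ is a junction}\}.$$

**Definition 1.** *The set $\mathbf A$ is* regular *if*

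*(R1) any two variables in $\mathbf A$ are adjacent, and*

*(R2) $\mathbf K_Y\subseteq\mathrm{Pa}_Y$ for each $Y\in\mathbf A$.*

*It is* strongly regular *if moreover*

*(R3) $\mathbf K_Y=\emptyset$ for each $Y\in\mathbf A$ that has a child in $\mathbf A$.*

Some examples may help.

- If the endogenous graph has no v-structures, every clique is strongly regular. In a complete graph, such as that of the drug study in Zaffalon et al. (2022), every set is strongly regular.
- In $W_1\to Y\leftarrow W_2$, the set $\{Y\}$ is strongly regular.
- After adding $Y\to Y'$, the set $\{Y'\}$ is not regular.
- After also adding $W_1\to Y'\leftarrow W_2$, the set $\{Y,Y'\}$ is regular but not strongly regular.

In the next two theorems $\mathcal G$ is Markovian. Each statement other than (a) is understood for all conservative PSCMs on $\mathcal G$, with any finite state spaces, and for all selectors on $\mathbf A$. The first is our main result.

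**Theorem 2.** *The following are equivalent.*

*(a) $\mathbf A$ is strongly regular.*

*(b) For every dataset, every stationary point of $LL$ is a global maximum.*

*(c) For every dataset, EMCC converges to a global maximum from every positive initialisation.*

*(d) For every compatible dataset, $LL$ has no spurious maximum.*

Assuming compatibility thus does not enlarge the class of graphs, and one criterion settles both the conference and the journal statement.

The counterexamples behind Theorem 2 use empty cells in the data and may be flat. The next result identifies the failures that persist without empty cells. They are also exactly the failures in which a valley separates two modes.

**Theorem 3.** *The following are equivalent.*

*(a) $\mathbf A$ is regular.*

*(b) For every covering dataset, every stationary point of $LL$ is a global maximum.*

*(c) For every covering dataset, EMCC converges to a global maximum from every positive initialisation.*

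*(d) For every covering dataset, $LL$ has no spurious maximum.*

*(e) For every dataset and every real $c$, the set $\{\pi\in\Delta:LL(\pi)\ge c\}$ is connected.*

The reason for sufficiency is the following. If we write $P(S=0)$ as $1-P(S=1)$, Eq. (1) becomes concave in $\log\theta$, and only the normalisation of the columns spoils convexity. A stationary point is then global as soon as the Lagrange multipliers of these constraints are non-negative. Regularity lets us propagate their signs from the selector to all its ancestors.

The counterexamples for necessity have at most two ternary variables, and all their other endogenous variables are Boolean.

## 5. Consequences for Counterfactual Bounds

Let $\Delta^*$ be the set of global maxima, which for compatible data is the set of compatible FSCMs. Consider a query that is continuous on $\Delta^*$, such as the probability of necessity and sufficiency. Let $a^*$ and $b^*$ be its extreme values on $\Delta^*$.

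**Corollary 1.** *Take a conservative Markovian PSCM. Suppose that $\mathbf A$ is strongly regular, or that it is regular and the data are covering. Then the values of the query on $\Delta^*$ fill the interval $[a^*,b^*]$. If the initialisations are i.i.d. with a positive density on $\Delta$, then almost surely every EMCC limit gives a value in $[a^*,b^*]$, and the range of the first $r$ values converges to $[a^*,b^*]$ as $r\to\infty$.*

Zaffalon et al. (2022) left non-deterministic selection for future work. An unknown mechanism $P(S|\mathbf B)$ is represented by adding $S$ to the model as a childless endogenous variable with $\mathrm{Pa}_S=\mathbf B$ and a conservative SE.

**Corollary 2.** *For an unknown mechanism $P(S|\mathbf B)$ in a conservative Markovian PSCM, each of the statements in Theorems 2 and 3 holds if and only if every junction in $\mathrm{An}_S$ has all its endogenous parents in $\mathbf B$.*

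## 6. Conclusions

The likelihood of biased data is not unimodal in general. We have determined the graphs on which it is, both for arbitrary SEs and for conservative Markovian models. In the latter case the criterion also makes EMCC with restarts asymptotically exact.

Two cases remain open. One is that of conservative models with confounders. The other is the exact criterion for data that are both covering and compatible. Regularity is sufficient there, and Proposition 1 shows that some condition is needed, but the datasets built for Theorem 3 need not be compatible.

## Proofs

**Proof of Lemma 1.** Write each entry of $Q$ as a sum of monomials $\prod_U\pi_u$, and put $\tau_u:=d^{-1}\partial LL/\partial\pi_u\ge0$. Eq. (2) reads $\pi_u^+=\pi_u\tau_u$. This map is continuous where $LL$ is finite. Since $\sum_u\pi_u\tau_u=1$ for each $U$, a point is stationary if and only if $\tau_u\le1$ for all $u$, and then it is a fixed point.

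Jensen's inequality gives

$$LL(\pi')-LL(\pi)\ge d\sum_{u:\,\pi^+_u>0}\pi_u^+\log(\pi'_u/\pi_u),$$

where $u$ runs over the states of all exogenous variables. The right-hand side is concave in $\pi'$ and vanishes at $\pi$. At $\pi^+$ it is $d$ times a sum of Kullback–Leibler divergences, so it is at least $d\|w^+-w\|^2$, where $w:=\sqrt\pi$ entrywise. This proves (a).

The function $\Lambda(w):=LL(w^2)-d\sum_U\log\|w_U\|^2$ is analytic where finite. At $w=\sqrt\pi$ it equals $LL(\pi)$, and

$$\partial\Lambda/\partial w_u=2d\,w_u(\tau_u-1)=2d\,(1+\sqrt{\tau_u})(w_u^+-w_u).$$

Let $w^*$ correspond to a cluster point of the run or to a local maximum, and put $e_t:=\Lambda(w^*)-\Lambda(w^t)$. The gradient inequality for analytic functions (Łojasiewicz, 1963) gives a ball $B$ around $w^*$ and constants $C>0$, $\alpha\in(0,1)$ such that $|\Lambda-\Lambda(w^*)|^\alpha\le C\|\nabla\Lambda\|$ on $B$. We may take $B$ arbitrarily small, with $\tau$ bounded on it.

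If $w^t\in B$, then $e_{t+1}\ge0$. For a cluster point this follows from monotonicity. For a local maximum it holds when $B$ is small, because the update is continuous and fixes $w^*$. If $e_t=0$, the run has stopped. Otherwise, for a constant $C'>0$,

$$e_t^{1-\alpha}-e_{t+1}^{1-\alpha}\ge(1-\alpha)e_t^{-\alpha}(e_t-e_{t+1})\ge C'\|w^{t+1}-w^t\|.$$

Summing over $t$ shows that a run that comes close enough to $w^*$ stays in $B$ and has finite length. This proves (c) and convergence.

Finally, suppose that $\tau_u>1$ at the limit of a run with positive start. Then $u$ belongs to a joint state $\mathbf u$ that produces an observed outcome. By induction on $t$, all coordinates of $\mathbf u$ keep positive probability. Thus $\pi^t_u$ eventually grows geometrically, which is impossible. ∎

**Proof of Proposition 1.** The point $p_i=1/6$ is compatible. Ratios such as $n(110)/n(100)=1/5$ show that no other point is. We have

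$$LL=\sum_i\big[35\log p_i+55\log(1-p_i)\big]+126\log\Big(1-\sum_ip_i+\sum_{i<j}p_ip_j\Big).$$

If the $p_i$ are not all equal, replacing them by their mean strictly increases $LL$. So a strict local maximum along the diagonal is a strict local maximum overall. On the diagonal, with $z:=p/(1-p)$,

$$LL=105\log z+126\log(1+z^3)-648\log(1+z),\qquad \frac{dLL}{dz}=\frac{3(1-5z)(11z^2-41z+35)}{z(1+z^3)}.$$

The derivative changes from positive to negative at its largest root, $(41+\sqrt{141})/22$. ∎

*Remark.* Take ten independent Boolean variables and select the states with exactly one or nine true values. Let each occur once, and let $d_0=1004$. The factorised estimate and $n(\mathbf x)/d$ both equal $2^{-10}$. So $p_i=1/2$ is compatible in both senses, with $LL>-159$. If $\sum p_i\le1/2$, then $LL\le100\log0.0475<-304$. If $\sum p_i=1/2$, exactly one variable is true with probability at least $1/4$, so $LL<-304+1004\log(3/4)<-592$. At $p_i=0.01$ we have $LL\ge100\log0.0099+1004\log0.9>-568$. A maximiser over $\{\sum p_i\le1/2\}$ is therefore spurious.

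**Lemma 2.** *For two independent ternary variables, with $S=0$ if and only if they are equal, there is a compatible covering dataset with a spurious maximum.*

*Proof.* Let $p,q$ be the two PMFs on $\{0,1,2\}$. Put $v:=(N,1,1)$, $n(i,j):=v_iv_j$ for $i\ne j$, and $d_0:=N^2+2$. Then $p=q=v/(N+2)$ is compatible. Every compatible point has $p_0/p_1=n(0,2)/n(1,2)=N$, and hence $p_1<1/2$ for $N\ge2$.

If $p_1=1/2$, then $P(S=0)\le\max_ip_i=1/2$, so $LL\le-N^2\log2$. At $p=q=(1,N,1)/(N+2)$ we have $LL\ge-O(N\log N)$. For large $N$, a maximiser over $\{p_1\ge1/2\}$ is therefore spurious. ∎

**Proof of Theorem 1.** Under (a), each $P(\mathbf x)$ is a product of linear functions of single exogenous PMFs, and $P(S=0)$ is affine on $\Delta$. This gives (b), which implies (c).

If (a) fails, we reproduce the likelihood of Lemma 2 with two ternary exogenous variables $U_1,U_2$, the other exogenous variables being constant.

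- If $U_1,U_2$ are parents of some $X$, let $X=(U_1,U_2)$ when they differ and $X=*$ otherwise. Make the other endogenous variables constant, and select every state.
- If both have descendants in $\mathbf A$, let each endogenous variable copy those of $U_1,U_2$ that are its ancestors. Select when the copies read from $\mathbf A$ differ. ∎

**Lemma 3.** *In a conservative Markovian PSCM, let $\mathbf A$ be strongly regular, or let it be regular and the data covering. Then every stationary $\theta$ is a global maximum.*

*Proof.* If $d_0=0$, then $LL$ is concave. So let $d_0>0$, and put $\mu:=d_0/P(S=0)$, where $P$ is given by $\theta$. Marginals of a function on the states of $\mathbf X$ are defined by summation, whatever its sign.

*Step 1: multipliers.* List $\mathbf A$ in topological order as $Y_1,\dots,Y_m$. By (R1), $Y_i\in\mathrm{Pa}_{Y_j}$ for $i<j$. Let $O_j$ be the event that $(Y_1,\dots,Y_j)$ extends to an unselected state. These events decrease from the sure event $O_0$ to $O_m=\{S=0\}$. With $E_j:=O_{j-1}\setminus O_j$,

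$$P(S=0)=1-\sum_{j=1}^m\sum_{\mathbf v\in E_j}P(\mathbf v),\qquad P(\mathbf v)=\prod_{X\in\mathrm{An}_{Y_j}}\theta(x|\mathrm{pa}_X),\tag{3}$$

where $\mathbf v$ runs over states of $\mathrm{An}_{Y_j}$. We take partial derivatives of $LL$ using this expression.

The *level* of $X$ is the least $j$ with $X\in\mathrm{An}_{Y_j}$, or $m+1$ if there is none. Define

$$\lambda_j(\mathbf x):=n(\mathbf x)-\mu P(\mathbf x)\,\mathbb 1[\mathbf x\in O_{j-1}\setminus O_m].$$

Then $\lambda_1\le\dots\le\lambda_{m+1}=n$. Also, $\lambda_j$ equals $\lambda_1$ on $O_{j-1}$ and equals $n$ elsewhere.

For $X$ of level $j$, we have $\theta(x|\mathrm{pa}_X)\,\partial LL/\partial\theta(x|\mathrm{pa}_X)=\lambda_j(x,\mathrm{pa}_X)$. Stationarity means that, within a column, the partial derivatives are maximal at the positive entries. Summing over $x$ identifies that maximal value as $\lambda_j(\mathrm{pa}_X)$. Therefore

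$$\frac{\partial LL}{\partial\theta(x|\mathrm{pa}_X)}\le\lambda_j(\mathrm{pa}_X),\qquad\lambda_j(x,\mathrm{pa}_X)=\theta(x|\mathrm{pa}_X)\,\lambda_j(\mathrm{pa}_X).\tag{4}$$

The equality in (4) also holds with $\lambda_1$ in place of $\lambda_j$. Indeed, $\lambda_j-\lambda_1$ is $\mu P$ restricted to the complement of $O_{j-1}$. That event depends only on non-descendants of $X$, so the local Markov property applies.

*Step 2: a factorisation.* Suppose that $\mathbf K_Y\subseteq\mathrm{Pa}_Y$. We claim that a single function $\rho_Y\ge0$ satisfies

$$\sigma(\mathrm{fa}_Y)=\sigma(\mathbf k_Y)\,\rho_Y(\mathrm{fa}_Y)\quad\text{for both }\sigma=P\text{ and }\sigma=\lambda_1.$$

Both choices of $\sigma$ satisfy $\sigma(x,\mathrm{pa}_X)=\theta(x|\mathrm{pa}_X)\sigma(\mathrm{pa}_X)$ at every $X$. If $Y$ is a junction, then $\mathbf K_Y=\mathrm{Pa}_Y$, and we take $\rho_Y:=\theta(y|\mathrm{pa}_Y)$.

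Otherwise let $W$ be a dominant parent. Then $\mathrm{An}_Y=\mathrm{An}_W\cup\{Y\}$, so $\mathbf K_W=\mathbf K_Y\subseteq\mathrm{Pa}_Y\subseteq\mathrm{Fa}_W$. By acyclicity $W\notin\mathbf K_W$, so $\mathbf K_W\subseteq\mathrm{Pa}_W$. By induction in topological order, the claim holds for $W$. Summing it over $\mathrm{Fa}_W\setminus\mathrm{Pa}_Y$ and multiplying by $\theta(y|\mathrm{pa}_Y)$ proves it for $Y$.

Marginalising, we obtain the following for any state $\mathbf z$ of a set between $\mathbf K_Y$ and $\mathrm{Fa}_Y$, where $\mathbf k_Y$ is its restriction to $\mathbf K_Y$:

$$\lambda_1(\mathbf k_Y)\ge0\ \Rightarrow\ \lambda_1(\mathbf z)\ge0,\quad\text{and the converse holds if }P(\mathbf z)>0.\tag{5}$$

*Step 3: signs at the selector.* Let $\mathbf C_j:=\mathbf K_{Y_j}\cup\{Y_1,\dots,Y_{j-1}\}$. Then $\mathbf C_j\subseteq\mathrm{Pa}_{Y_j}$, and $\mathbf C_j\cup\{Y_j\}\subseteq\mathbf C_{j+1}$ for $j<m$. We prove by downward induction on $j$ that $\lambda_j(\mathbf c)\ge0$ for every state $\mathbf c$ of $\mathbf C_j$.

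If $\mathbf c$ lies outside $O_{j-1}$, then $\lambda_j(\mathbf c)=n(\mathbf c)\ge0$. Otherwise $\lambda_j(\mathbf c)=\lambda_1(\mathbf c)$, and we can choose a state $y$ of $Y_j$ with $(\mathbf c,y)\in O_j$.

Suppose first that $(\mathbf c,y)$ has no selected extension, which is always so for $j=m$. For each $\mathrm{pa}_{Y_j}$ extending $\mathbf c$, the entry $\theta(y|\mathrm{pa}_{Y_j})$ occurs neither in (3) nor in the probability of a selected record. Its partial derivative is zero, so (4) gives $\lambda_j(\mathrm{pa}_{Y_j})\ge0$. Summing gives $\lambda_j(\mathbf c)\ge0$.

Suppose now that $(\mathbf c,y)$ has a selected extension, so that $j<m$.

- If the data are covering, then $P(\mathbf c,y)>0$ because $LL$ is finite. By induction, $\lambda_1(\mathbf c,y)=\lambda_{j+1}(\mathbf c,y)\ge0$. Applying (5) to $Y_j$ twice gives $\lambda_1(\mathbf c)\ge0$.
- If $\mathbf A$ is strongly regular, then $\mathbf K_{Y_j}=\mathbf K_{Y_{m-1}}=\emptyset$. Since $P(S=0)>0$, some $\mathbf z=(y_1,\dots,y_{m-1})\in O_{m-1}$ has $P(\mathbf z)>0$. The case $j=m$ gives $\lambda_1(\mathbf z)=\lambda_m(\mathbf z)\ge0$. By (5) for $Y_{m-1}$, the total mass of $\lambda_1$ is non-negative. By (5) for $Y_j$, it follows that $\lambda_1(\mathbf c)\ge0$.

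*Step 4: all signs.* We show in topological order that $\lambda_j(\mathrm{pa}_X)\ge0$ when $X$ has level $j$. This is clear for $j=m+1$. For a junction it follows from Step 3, since $\mathrm{Pa}_X\subseteq\mathbf C_j$. Otherwise $X$ has a dominant parent $W$ of level $i\le j$. By induction and (4), $\lambda_j(\mathrm{fa}_W)\ge\lambda_i(\mathrm{fa}_W)\ge0$. We then marginalise to $\mathrm{Pa}_X$.

*Step 5: optimality.* Let $\theta'$ be positive, with joint PMF $P'$. Using $\log t\le t-1$ twice,

$$d_0\log\frac{P'(S=0)}{P(S=0)}\le\mu\sum_j\sum_{\mathbf v\in E_j}\big[P(\mathbf v)-P'(\mathbf v)\big]\le-\mu\sum_j\sum_{\mathbf v\in E_j:\,P(\mathbf v)>0}P(\mathbf v)\log\frac{P'(\mathbf v)}{P(\mathbf v)}.$$

Add the terms of the selected records and expand the logarithms. Only positive entries of $\theta$ occur. Writing $j(X)$ for the level of $X$, Eq. (4) and Step 4 give

$$\begin{aligned}LL(\theta')-LL(\theta)&\le\sum_X\sum_{x,\mathrm{pa}_X}\lambda_{j(X)}(x,\mathrm{pa}_X)\log\frac{\theta'(x|\mathrm{pa}_X)}{\theta(x|\mathrm{pa}_X)}\\&=-\sum_X\sum_{\mathrm{pa}_X}\lambda_{j(X)}(\mathrm{pa}_X)\,\mathrm{KL}\big(\theta(\cdot|\mathrm{pa}_X)\,\|\,\theta'(\cdot|\mathrm{pa}_X)\big)\le0.\end{aligned}$$

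By continuity, $LL(\theta')\le LL(\theta)$ for all $\theta'\in\Theta$. ∎

**Lemma 4.** *Let $\mathcal B$ be a set of columns of Boolean variables, each with $n(0,\mathrm{pa})>0=n(1,\mathrm{pa})$. Let $\Theta_{\mathcal B}$ be the face of $\Theta$ on which $\theta(1|\mathrm{pa})=0$ in these columns. Suppose that $\theta$ is a local maximum on $\Theta_{\mathcal B}$ with finite $LL$, and that changing any single column of $\mathcal B$ in $\theta$ leaves $P(S=0)$ unchanged. Then $\theta$ is a local maximum on $\Theta$.*

*Proof.* Parametrise each column of $\mathcal B$ by $\theta(1|\mathrm{pa})$. The derivative of $LL$ in this coordinate is $-n(0,\mathrm{pa})<0$ at $\theta$, so it is negative nearby. Near $\theta$, resetting these coordinates to zero therefore does not decrease $LL$, and it gives a nearby point of $\Theta_{\mathcal B}$. ∎

**Proof of Theorem 2.** Lemma 3 gives (a)⇒(b), and Lemma 1 gives (b)⇒(c)⇒(d). Assume that (a) fails. We build compatible data with a spurious maximum.

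In each case we choose a set $\mathbf W$ of *active* variables and put $\mathbf V:=\bigcup_{W\in\mathbf W}\mathrm{An}_W$. All other variables are *idle*: they are Boolean and equal 0 in every selected record. Let $\mathcal B_0$ consist of the columns of the idle variables in $\mathbf V$ in which all idle parents are 0.

On $\Theta_{\mathcal B_0}$, the idle variables in $\mathbf V$ vanish almost surely. Hence, without changing $LL$, we can overwrite the unused columns of the active variables so that these variables ignore their idle parents. Call such a point *tidy*. At a tidy point, the law of $\mathbf W$ does not depend on the columns of the idle variables.

*Case 1: (R1) fails.* Let $\mathbf W$ consist of two non-adjacent variables of $\mathbf A$, both ternary, with the selector and data of Lemma 2. These data remain compatible. By acyclicity, an idle variable in $\mathbf V$ has at most one active parent, so the columns of $\mathcal B_0$ have positive counts.

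On $\Theta_{\mathcal B_0}$, $LL$ is the function of Lemma 2 plus the terms of the variables outside $\mathbf V$. Those terms are at most zero, and they vanish when those variables are constantly 0. The spurious maximum of Lemma 2 thus extends to a tidy local maximum on the face with the same value. By Lemma 4, it is a spurious maximum on $\Theta$.

*Data for the other cases.* Suppose that $Y\in\mathbf A$ and that $X\in\mathrm{An}_Y$ is a junction with $\mathbf R:=\mathrm{Pa}_X\ne\emptyset$. Let all endogenous variables be Boolean, and take $\mathbf W:=\mathbf R\cup\{Y\}$. All selected records have $Y=0$. The state $\mathbf r=\mathbf 0$ occurs twice, every other state of $\mathbf R$ occurs once, and $d=2^{|\mathbf R|+1}$. The columns of $\mathcal B_0$ then have positive counts.

Consider the following FSCM. The variables in $\mathbf R$ are independent and uniform. The variable $X$ is 0 if $\mathbf r=\mathbf 0$ and uniform otherwise. Its value is copied along a directed path to $Y$, and all other variables are 0. This FSCM reproduces the data if the unselected event is $\{Y=1\}$.

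For a positive function $f$ of $\mathbf r$, let

$$I(f):=\sum_{\mathbf r}(-1)^{|\mathbf r|}\log f(\mathbf r),$$

where $|\mathbf r|$ is the number of ones. Then $I(f)=0$ whenever $f$ is a product of non-negative factors that each omit some variable of $\mathbf R$. On $\Theta_{\mathcal B_0}$, the marginal $P(\mathbf r)=\prod_{W\in\mathbf R}\theta(w|\mathrm{pa}_W)$, with idle parents set to 0, is such a product, because $X$ has no dominant parent.

*Case 2: (R2) fails.* Choose $Y$ and $X$ with $\mathbf R\not\subseteq\mathrm{Pa}_Y$, and let $S=0$ if and only if $Y=1$. The data are compatible. On $\Theta_{\mathcal B_0}$, the function $P(\mathbf r,Y=0)$ is also a product of the above kind. Compatibility requires it to equal $n(\mathbf r)/d$, for which $I=\log2$. So no point of the face is compatible. By Lemma 4, a tidy maximiser over the face is a spurious maximum.

*Case 3: only (R3) fails.* Choose $Y\to Y'$ in $\mathbf A$ with $\mathbf K_Y\ne\emptyset$, and choose $X$ as above. By (R2), $\mathbf R\subseteq\mathrm{Pa}_Y\cap\mathrm{Pa}_{Y'}$. Let $S=0$ if and only if $Y=Y'=1$. Setting $Y':=Y$ in the FSCM above shows that the data are compatible. Form $\mathcal B$ by adding to $\mathcal B_0$ the columns of $Y$ with $\mathbf r\ne\mathbf 0$ and idle parents 0.

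On $\Theta_{\mathcal B}$, the event $S=0$ almost surely implies $\mathbf R=\mathbf 0$. Compatibility would then force $P(\mathbf r)=1/d$ for $\mathbf r\ne\mathbf 0$ and $P(\mathbf R=\mathbf 0)=(2+d_0)/d$. This function has $I=\log(2+d_0)\ne0$, so no point of the face is compatible.

On this face, $P(S=0)\le P(\mathbf R=\mathbf 0,Y=1)$, and the terms of the variables outside $\mathbf V$ are at most zero. Both bounds are attained if $Y'=Y\cdot\mathbb 1[\mathbf R=\mathbf 0]$ and the other variables outside $\mathbf V$ are 0. So the face has a tidy maximiser of this form. With this equation for $Y'$, we have $P(S=0)=P(\mathbf R=\mathbf 0,Y=1)$, which no single column of $\mathcal B$ affects. By Lemma 4, this maximiser is spurious. ∎

**Lemma 5.** *Let $h$ be continuous on $\Theta$. Suppose that, on the set of global maxima for some dataset, $h$ never vanishes, takes both signs, and is determined by $Q$. Then, for the same selector, some covering dataset has a spurious maximum and a disconnected superlevel set.*

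*Proof.* Allow real counts for the moment. Let $M_0$, $M_-$ and $M_+$ be the maxima of $LL$ on $\{h=0\}$, $\{h\le0\}$ and $\{h\ge0\}$. Increasing the counts can only lower them. At a positive $\theta$, $LL$ is continuous in the counts.

Choose a positive $\theta^-$ with $h(\theta^-)<0$ and $LL(\theta^-)>M_0$. Let $Q^+$ be the observable law of a global maximum with $h>0$. Add $sQ^+$ to the counts, including $d_0$, with $s>0$ so small that $LL(\theta^-)>M_0$ still holds. By Gibbs' inequality, the new global maxima are the old ones with $Q=Q^+$. They all have $h>0$, so now $M_-<M_+$. Choose a positive $\theta^+$ with $LL(\theta^+)>M_-$.

Raise $d_0$ and the counts of all selected states slightly, to positive rationals, preserving both strict inequalities. Clearing denominators gives a covering dataset with $M_0<M_-<M_+$. A maximiser over $\{h\le0\}$ has $h<0$, so it is spurious. For $M_0<c<M_-$, the sign of $h$ disconnects $\{LL\ge c\}$, both in $\Theta$ and in $\Delta$. ∎

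**Proof of Theorem 3.** Lemmas 3 and 1 give (a)⇒(b)⇒(c)⇒(d).

*(c)⇒(e).* Suppose that the compact set $\{LL\ge c\}$ is covered by disjoint open sets $\mathcal N_1,\mathcal N_2$ and meets both. By compactness they also cover $\{LL\ge c'\}$ for some $c'<c$. Each of them contains a positive point with $LL>c'$. Adding a small rational to the count of every selected state preserves both facts, so after rescaling we may assume that the data are covering.

By (c), each run with positive start enters one of the sets $\mathcal N_i\cap\{LL>c'\}$. By Lemma 1(a), it never leaves. The two corresponding sets of starts are disjoint and non-empty, and they are open because the update is continuous. They cover the convex set of positive points, a contradiction.

It remains to verify the hypotheses of Lemma 5 when $\mathbf A$ is not regular, since this refutes both (d) and (e). We take $d_0=1$. If $P(S=0)$ is written as a sum of joint probabilities, the Lagrange conditions at a global maximum give

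$$\theta(x|\mathrm{pa})\,[n(\mathrm{pa})+P(\mathrm{pa}|S=0)]=n(x,\mathrm{pa})+P(x,\mathrm{pa}|S=0).$$

In particular,

$$1-\theta(0|\mathrm{pa})\le1/n(\mathrm{pa})\quad\text{whenever }n(0,\mathrm{pa})=n(\mathrm{pa})>0.\tag{6}$$

*Case 1: (R1) fails.* Take non-adjacent $Y,Y'\in\mathbf A$ such that $Y$ is not a descendant of $Y'$. Make them ternary and the other endogenous variables Boolean. Let $S=0$ if and only if $Y=Y'\in\{1,2\}$. The selected data are $N$ copies of each state with $y=y'=0$. Put

$$h:=P(Y=Y'=1)-P(Y=Y'=2).$$

Suppose that a global maximum $\theta$ has $h=0$. For $i=1,2$, obtain $\theta^{(i)}$ by changing every column of $Y$ and of $Y'$ as follows: double the probability of $i$, set that of $3-i$ to zero, and give the rest to 0. By (6), this is possible for large $N$. It multiplies $P(Y=Y'=i)$ by four, so it doubles $P(S=0)$.

Averaged over $i$, the contribution of a column $(1-\epsilon_1-\epsilon_2,\epsilon_1,\epsilon_2)$ to the selected part of $LL$ changes by

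$$n(\mathrm{pa})\Big[\tfrac12\log(1-2\epsilon_1)+\tfrac12\log(1-2\epsilon_2)-\log(1-\epsilon_1-\epsilon_2)\Big].$$

The linear terms cancel, and $n(\mathrm{pa})\ge N$ by non-adjacency. By (6), this change is $O(1/N)$. The average gain in $LL$ is thus $\log2-O(1/N)$, a contradiction for large $N$.

So $h\ne0$ at all global maxima. Exchanging the labels 1 and 2 in both variables shows that both signs occur. Finally, $Y$ and $Y'$ are independent given $\mathrm{Pa}_{Y'}$. Hence

$$P(Y=Y'=i)=\sum_{\mathrm{pa}_{Y'}}\frac{P(\mathrm{pa}_{Y'},i,0)\,P(\mathrm{pa}_{Y'},0,i)}{P(\mathrm{pa}_{Y'},0,0)},$$

where the last two arguments are the states of $Y$ and $Y'$. The denominators are positive at a global maximum, and all the events on the right are selected. So $Q$ determines $h$.

*Case 2: (R2) fails at $Y$.* Make all endogenous variables Boolean, and let $S=0$ if and only if $Y=1$. Among the junctions in $\mathrm{An}_Y$ whose parents are not all in $\mathrm{Pa}_Y$, take one whose parent set $\mathbf R$ is maximal under inclusion. Put $\mathbf F:=\{Z\in\mathrm{An}_Y:\mathbf R\subseteq\mathrm{Fa}_Z\}$.

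The set $\mathbf F$ contains that junction but not $Y$. It is disjoint from $\mathbf R$, because the junction has no dominant parent. Moreover,

$$\mathbf R\subseteq\mathrm{Pa}_Z\subseteq\mathbf R\cup\mathbf F\qquad\text{for all }Z\in\mathbf F.\tag{7}$$

If $Z$ is a junction, this follows from maximality. Otherwise a dominant parent of $Z$ lies in $\mathbf F$, and (7) follows by induction in topological order.

Let $X_0\to\dots\to X_l\to Y$ be a shortest directed path from $\mathbf F$ to $Y$. The variables $X_1,\dots,X_l$ lie outside $\mathbf R\cup\mathbf F$. Define a PMF $\hat P$, which factorises according to $\mathcal G$, as follows:

- each variable in $\mathbf R$ ignores its parents and is 0 with probability 1/3;
- for $1\le i\le l$, $X_i$ equals $X_{i-1}$ with probability 3/4, whatever its other parents;
- $Y=0$, and every other variable ignores its parents and is uniform.

The selected counts are

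$$n(\mathbf x):=N\hat P(\mathbf x)\big[1-(-1/2)^{|\mathbf r|}\big],$$

for large $N$ that make them integers. The bracket is positive except at $\mathbf r=\mathbf 0$, where it vanishes. Each $W\in\mathbf R$ is independent of all other variables under $\hat P$, and $(-1/2)^W$ has mean zero. So $n/N$ and $\hat P$ have the same marginal on every set that does not contain $\mathbf R$. Put

$$h:=P(X_0=0,\mathbf R=\mathbf 0,Y=0)-P(X_0=1,\mathbf R=\mathbf 0,Y=0).$$

This is a function of $Q$. Flipping $X_0,\dots,X_l$ preserves the data and negates $h$. It therefore suffices to show that $h\ne0$ at all global maxima when $N$ is large. Variables outside $\mathrm{An}_Y$ contribute a separate summand to $LL$ and do not affect $h$, so we discard them.

Let $NL(\theta)$ be the contribution of the columns of $\mathrm{An}_Y\setminus\{Y\}$ to the selected part of $LL$. The function $L$ does not depend on $N$. Its set of maximisers, $\Theta_0$, is given by the empirical conditional frequencies. Thus the columns of $\mathbf F$ with $\mathbf r=\mathbf 0$ are free, and all other columns of $\mathrm{An}_Y\setminus\{Y\}$ are those of $\hat P$.

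For states $\mathbf b$ of $\mathrm{Pa}_Y$, put $\epsilon_{\mathbf b}:=\theta(Y=1|\mathbf b)$. Let $e:=\sum_{\mathbf b}\hat P(\mathbf b)\epsilon_{\mathbf b}$ and $\Phi(\theta):=\max_{\mathbf b}P(\mathbf b)/\hat P(\mathbf b)$. Since $n(\mathbf b)=N\hat P(\mathbf b)>0$,

$$\begin{aligned}LL&=NL+N\sum_{\mathbf b}\hat P(\mathbf b)\log(1-\epsilon_{\mathbf b})+\log\sum_{\mathbf b}P(\mathbf b)\epsilon_{\mathbf b}\\&\le NL-Ne+\log(e\Phi)\ \le\ NL-1-\log N+\log\Phi.\end{aligned}$$

For any fixed choice of the other columns, this bound is attained up to $o(1)$. To see this, take $\epsilon_{\mathbf b}=1/(N\hat P(\mathbf b))$ at one state attaining $\Phi$, and zero elsewhere. As $\Phi$ is bounded and continuous, every cluster point of global maxima as $N\to\infty$ lies in $\Theta_0$ and maximises $\Phi$ there. By (6), it also has $\epsilon_{\mathbf b}=0$ for all $\mathbf b$.

Let $\mathbf T:=\mathrm{Pa}_Y\cap(\mathbf F\cup\{X_1,\dots,X_l\})$. For $\theta\in\Theta_0$, let $\gamma$ be the law of $\mathbf T$ given $\mathbf R=\mathbf 0$. Given any other state of $\mathbf R$, the law of $\mathbf T$ is uniform. By (7), the remaining parents of $Y$ outside $\mathbf R$ are uniform and independent of $(\mathbf R,\mathbf T)$. Hence

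$$\frac{P(\mathbf b)}{\hat P(\mathbf b)}=1+\hat P(\mathbf R=\mathbf 0|\mathbf b)\,\big(2^{|\mathbf T|}\gamma(\mathbf t)-1\big).$$

The factor $\hat P(\mathbf R=\mathbf 0|\mathbf b)$ does not depend on $\mathbf t$ and is positive for some $\mathbf b$. Maximising $\Phi$ on $\Theta_0$ is therefore the same as maximising $\max_{\mathbf t}\gamma(\mathbf t)$.

- If $l=0$, then $X_0\in\mathbf T\subseteq\mathbf F$, and $\gamma$ can be any point mass.
- If $l\ge1$, then $\mathbf T=\{X_l\}$ because the path is shortest, and $\gamma(t)=\frac12+2^{-l}\big[P(X_0=t|\mathbf R=\mathbf 0)-\frac12\big]$.

In both cases the maximum forces $X_0$ to be deterministic given $\mathbf R=\mathbf 0$. Every cluster point thus has $|h|=3^{-|\mathbf R|}$. By compactness, $h\ne0$ at all global maxima for large $N$. ∎

**Proof of Corollary 1.** The set $\Delta^*$ is compact, and it is connected by Theorem 3(e). Its image under the query is therefore $[a^*,b^*]$. By Theorems 2(c) and 3(c), each run with positive start converges to a point of $\Delta^*$.

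Fix $\varepsilon>0$, and apply Lemma 1(c) at a point of $\Delta^*$ attaining $a^*$. A non-empty open set of starts then leads to values below $a^*+\varepsilon$. That set has positive probability, so it is almost surely hit. The same argument applies to $b^*$. Let $\varepsilon\to0$ along a sequence. ∎

**Proof of Corollary 2.** Take $\mathbf A=\{S\}$. Conditions (R1) and (R3) are vacuous, and (R2) is the stated condition. When it fails, Case 2 in the proofs of Theorems 2 and 3 uses a Boolean $Y$ that is selected exactly when $Y=0$. So both constructions apply with $Y=1-S$. ∎
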